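# VOLUME OF THE JOINT RANGE OF RÉNYI ENTROPIES IN POWER SUM COORDINATES

Claude

*Autonomous unpublished manuscript*

The volume of the joint range of finitely many Rényi entropies of finite positive order, measured in power sum coordinates, is computed for every alphabet size as a coefficient of a Pfaffian. For the orders $2,\dots,d$ and an unrestricted alphabet it is a Pfaffian of values of Riemann's zeta function. For these orders we also find the asymptotic size of the volume up to a constant factor, and we show that, as $d\to\infty$, the distributions on $n>d$ points fill a fraction $\exp(-2d/(n-d))+o(1)$ of the range.

*Keywords:* Rényi entropies, information diagram, Vandermonde cell, Pfaffian, random matrices.

## 1. INTRODUCTION

Let $P=(p_1,\dots,p_n)$ be a probability vector. For a positive order $\alpha\ne1$ its Rényi entropy is $H_\alpha(P)=\frac1{1-\alpha}\log I_\alpha(P)$, where
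$$I_\alpha(P)=\sum_i p_i^\alpha .$$
For $\alpha=1$ we put $I_1(P)=\sum_i p_i\log p_i=-H_1(P)$. Fix orders $0<\alpha_1<\dots<\alpha_m<\infty$ and put $d=m+1$. Let $\Omega_n$ be the range of
$$P\mapsto\big(I_{\alpha_1}(P),\dots,I_{\alpha_m}(P)\big)$$
over distributions on $n$ points, and let $\Omega_\infty=\bigcup_n\Omega_n$. These are the joint ranges of the entropies in power sum coordinates.

The boundary of the range is well understood. Harremoës and Topsøe [11] treated the orders 1 and 2. Harremoës [10] showed that the entropy map has constant orientation on simplices spanned by uniform distributions, and used this to find the boundary for two and three orders. For power sums the description of the boundary goes back to Ursell [19]. Acevedo, Blekherman, Debus and Riener [1] call the range for the orders $2,\dots,d$ the Vandermonde cell. They proved that it has the combinatorial structure of a cyclic polytope, as had been observed in [15]. Its canonical forms are studied in [16].

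In this paper we ask how large the range is, and how much of it can be reached with a given alphabet. So we study the Lebesgue measures
$$v_n=\operatorname{vol}\Omega_n,\qquad v_\infty=\operatorname{vol}\Omega_\infty=\lim_n v_n .$$
The choice of coordinates matters. In the coordinates $H_\alpha$ the unrestricted range has interior points and is closed under addition, so its volume is infinite.

The closest earlier results concern two other cases. For the orders $2,\dots,d$ and $n=d$ the map is one-to-one on ordered vectors, and Selberg's integral gives
$$v_d=c_d\prod_{j=0}^{d-1}\frac{j!}{2^j},\qquad c_d=\frac{d!}{\big(d(d+1)/2-1\big)!}.\tag{1}$$
Calculations of this kind appear in [8, 20]. For the classical moment space, where the weights need not be integer multiplicities, the volume was found by Karlin and Shapley [14], and a random point was studied by Chang, Kemperman and Studden [7]. For $n>d$, areas in the plane can be obtained by integration along the known boundary, but we know of no earlier formula in general dimension.

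We compute $v_n$ for all $n$ and all choices of the orders (Theorem 2). For the orders $2,\dots,d$ the result is a random matrix integral, and $v_\infty$ is a Pfaffian in the numbers $z_k=\zeta(k)-\zeta(k+1)$ (Theorem 4). For $d=3,4,5$ it equals
$$\frac{\zeta(2)-\zeta(3)}{10},\qquad \frac{\zeta(4)-\zeta(5)}{630},\qquad \frac{5z_2z_6-10z_3z_5+6z_4^2}{2522520}.\tag{2}$$
For the same orders and $d\to\infty$ we prove (Theorems 5 and 8) that
$$\frac{v_n}{v_\infty}=\exp\Big(-\frac{2d}{n-d}\Big)+o(1)\quad\text{uniformly in }n>d,
\qquad
\frac{v_\infty}{v_d}\asymp d^{-1/4}e^{\zeta(3/2)\sqrt{2d/\pi}} .$$
Thus about $3.89\,d$ letters are needed to fill half of the range. We also show that a typical point of this range has nearly the entropies of a random real density matrix of size $d$ (Theorem 6).

## 2. REDUCTION TO ALTERNATING VECTORS

Put $f_0(t)=t$. For $1\le j\le m$ put $f_j(t)=t^{\alpha_j}$, except that $f_j(t)=t\log t$ if $\alpha_j=1$. Finally put $f_d(t)=t^\beta$ for some $\beta>\max(1,\alpha_m)$. After the substitution $t=e^u$, the classical bound on the zeros of exponential polynomials [17, Part V] gives the following fact.

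**(Z)** For $0\le k\le d$, a non-trivial linear combination of $f_0',\dots,f_k'$ has at most $k$ positive zeros, counted with multiplicity.

Let $W_r=\{x\in\mathbb R^r:0<x_1<\dots<x_r\}$. By (Z), the determinant $\det(f_j'(x_i))_{0\le j\le m,\,1\le i\le d}$ is non-zero and of constant sign on $W_d$. This is the orientation property of [10]. Let $J(x)$ denote its absolute value.

For a vector $X$ with non-negative entries put
$$F(X)=\Big(\sum_i f_j(X_i)\Big)_{j=0}^m .$$
We ignore zero entries and the order of the entries. Call $X$ *alternating* if it has exactly $d$ different positive values $x_1<\dots<x_d$, and each of $x_1,x_3,x_5,\dots$ occurs only once. For $m=2$ the alternating probability vectors fill the interiors of the triangles $\Delta_{k,k-1,1}$ of [10].

The next lemma is a form of the known description of the boundary ([19], [1, Theorem 2.4]), applied to $m+1$ orders. We include a proof that covers all our cases.

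**Lemma 1.** *Different alternating vectors have different images under $F$. Almost every point of $F([0,\infty)^n)$ is the image of an alternating vector with at most $n$ positive entries.*

**Proof.** Suppose that $X\neq Y$ are alternating, with values $x_i$ and $y_i$, and that $F(X)=F(Y)$. The function
$$D(t)=\#\{i:X_i>t\}-\#\{i:Y_i>t\}$$
is not identically zero, and $\int_0^\infty Df_j'\,dt=0$ for $0\le j\le m$. If $D$ had only $k\le m$ sign changes, then by (Z) some combination of $f_0',\dots,f_k'$ would change sign exactly there, and it could not be orthogonal to $D$. Hence there are points $0<t_0<\dots<t_d$ at which $D$ is non-zero with alternating signs.

If $D(t_{i-1})>0>D(t_i)$, then $(t_{i-1},t_i]$ contains at least two entries of $X$, and therefore one of $x_2,x_4,\dots$. In the opposite case it contains one of $y_2,y_4,\dots$. There are $d$ intervals and $2\lfloor d/2\rfloor$ such values. So $d$ is even and $x_d,y_d\le t_d$. This gives $D(t_d)=0$, a contradiction.

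The images of vectors with fewer than $d$ different positive values form a null set. Take a point of $F([0,\infty)^n)$ outside this set, and let $X$ minimize $(-1)^d\sum_i f_d(X_i)$ on its compact fibre. Keep the zero entries fixed. The gradients of the constraints are independent by (Z), so there is a function
$$g=(-1)^df_d-\sum_{j=0}^m\lambda_jf_j$$
such that $g'$ vanishes at all positive entries of $X$. By (Z) there are exactly $d$ values $x_1<\dots<x_d$, they are simple zeros of $g'$, and $g'$ has no other positive zeros. Since $g'$ has sign $(-1)^d$ at infinity, $g''(x_i)$ has sign $(-1)^i$.

Suppose that $x_i$ occurs in two positions and that $i$ is odd. The difference of the two unit vectors is then tangent to the fibre, and the Hessian of the Lagrangian is negative on it. This contradicts minimality. ∎

Put $L=1+\sum_j\alpha_j$. The map that sends $(s,I_{\alpha_1}(P),\dots,I_{\alpha_m}(P))$ to $c=F(sP)$ is one-to-one, has $c_0=s$, and has Jacobian $s^{L-1}$. So the integral of $e^{-c_0}$ over $F([0,\infty)^n)$ is $\Gamma(L)v_n$. On the alternating vectors with multiplicities $k_1,\dots,k_d$, the Jacobian of $x\mapsto F(X)$ is $J(x)\prod_i k_i$. Lemma 1 therefore gives
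$$\Gamma(L)\,v_n=\sum_{k}\int_{W_d}J(x)\prod_{i=1}^d k_ie^{-k_ix_i}\,dx.\tag{3}$$
The sum is over positive integers with $k_1=k_3=\dots=1$ and $\sum_i k_i\le n$.

The multiplicities separate when we pass to a generating function. For $0\le q<1$,
$$(1-q)\sum_n v_nq^n=\frac{q^d}{\Gamma(L)}\int_{W_d}J(x)\prod_{i=1}^de^{-x_i}\prod_{i\text{ even}}\frac{1}{(1-qe^{-x_i})^{2}}\,dx.\tag{4}$$
By monotone convergence, the right-hand side at $q=1$ equals $v_\infty$.

## 3. VOLUME FOR ARBITRARY POSITIVE ORDERS

Put $g_j(t)=f_j'(t)e^{-t}$ and $\hat g_j(y)=\int_0^yg_j(t)\,dt$. Define a skew-symmetric matrix $A(q)$ by
$$A_{jk}(q)=\int_0^\infty\frac{\hat g_j(y)g_k(y)-\hat g_k(y)g_j(y)}{(1-qe^{-y})^2}\,dy,\qquad 0\le j,k\le m.$$
If $d$ is odd, add a last row and column with $A_{jd}=-A_{dj}=\hat g_j(\infty)$ and $A_{dd}=0$.

**Theorem 2.** *For any orders $0<\alpha_1<\dots<\alpha_m<\infty$ and $0\le q<1$,*
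$$\sum_nv_nq^n=\frac{q^d}{1-q}\cdot\frac{|\operatorname{Pf}A(q)|}{\Gamma(1+\alpha_1+\dots+\alpha_m)} .$$
*If $\alpha_1>1$, then $v_\infty=|\operatorname{Pf}A(1)|/\Gamma(1+\alpha_1+\dots+\alpha_m)$.*

**Proof.** We use de Bruijn's method [6]. Write $g=(g_0,\dots,g_m)$, $r=\lfloor d/2\rfloor$ and $y_i=x_{2i}$. Since the orientation is constant, we may replace $J(x)\prod e^{-x_i}$ in (4) by $\det(g(x_1),\dots,g(x_d))$ and take the absolute value at the end.

Integrate over $x_1,x_3,\dots$, and successively add each odd column to the next odd column. The result is the determinant with columns
$$\hat g(y_1),\ g(y_1),\ \dots,\ \hat g(y_r),\ g(y_r),$$
followed by $\hat g(\infty)$ if $d$ is odd. It is symmetric in $y$, so we may integrate over $(0,\infty)^r$ and divide by $r!$. Put
$$\omega=\int_0^\infty\frac{\hat g(y)\wedge g(y)}{(1-qe^{-y})^{2}}\,dy.$$
The integral is $\omega^{\wedge r}/r!$ for even $d$, and $\omega^{\wedge r}\wedge\hat g(\infty)/r!$ for odd $d$. In both cases this is the Pfaffian.

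If $\alpha_1>1$, the numerator in $A_{jk}$ is $O(y^{\alpha_1})$ at zero, so the calculation is also valid for $q=1$. ∎

## 4. VOLUME FOR CONSECUTIVE INTEGER ORDERS

From now on the orders are $2,\dots,d$, with $d\ge2$. Put $V(x)=\prod_{i<j}(x_j-x_i)$. Then $J=d!\,V$ and $L=d(d+1)/2$, so the right-hand side of (4) is $c_dq^dZ(q)$, where
$$Z(q)=\int_{W_d}V(x)\prod_ie^{-x_i}\prod_{i\text{ even}}(1-qe^{-x_i})^{-2}\,dx .$$

Integration over every second variable turns the Laguerre orthogonal ensemble into a symplectic ensemble. This is due to Baik and Rains and to Forrester and Rains; see [9]. We need three versions. Let $K_\tau(y)$ be the divided difference of $t\mapsto e^{\tau t}$ at the nodes $0,y_1,y_1,\dots,y_r,y_r$. It has even order, so it is positive for real $\tau\ne0$.

**Lemma 3.** *Write $y=(x_2,x_4,\dots)$ and $w=(x_1,x_3,\dots)$, and consider the function $|\tau|^dV(x)e^{-\tau\sum x_i}$ on $W_d$.*

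*(a) If $d=2r+1$ and $\tau>0$, its integral over $w$ is $V(y)^4\prod y_i^2e^{-2\tau y_i}$.*

*(b) If $d=2r$ and $\tau\neq0$, its integral over $w$ is $K_\tau(y)V(y)^4\prod y_i^2e^{-2\tau y_i}$.*

*(c) If $d=2r$ and $\tau>0$, its integral over $y$ is $V(w)^4\prod e^{-2\tau w_i}$.*

**Proof.** Let $\gamma(t)=e^{-\tau t}(1,t,\dots,t^{d-1})$. Up to a fixed sign the function is $\det(\gamma'(x_i))$. We integrate and add columns as before.

In case (a) the columns become $\gamma(0)$ and $\gamma(y_i),\gamma'(y_i)$. In case (c) they become $\gamma(w_i),\gamma'(w_i)$. After the exponentials are extracted, both are confluent Vandermonde determinants.

In case (b) the columns become $\gamma(y_i)-\gamma(0),\gamma'(y_i)$. Append to $\gamma$ the coordinate $1=e^{-\tau t}e^{\tau t}$. Up to sign, the determinant equals that of the enlarged columns $\gamma(0)$ and $\gamma(y_i),\gamma'(y_i)$. This is the determinant of case (a) with $t^{2r}$ replaced by $e^{\tau t}$. By Cramer's rule the replacement multiplies it by $K_\tau(y)$. ∎

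Let $r=\lfloor d/2\rfloor$. Put $K=1$ for odd $d$, and let $K$ be the divided difference $K_1$ for even $d$. The lemma gives
$$Z(q)=\int_{W_r}K(y)V(y)^4\prod_i\frac{y_i^2}{(e^{y_i}-q)^2}\,dy.\tag{5}$$

Define
$$S_r^a(q)=\int_{W_r}V(y)^4\prod_i\frac{y_i^a}{(e^{y_i}-q)^2}\,dy,\qquad S_0^a=1.$$
Writing $V^4$ as a confluent Vandermonde determinant and arguing as for Theorem 2, we get
$$S_r^a(q)=\operatorname{Pf}\big((k-j)M_{j+k+a-1}(q)\big)_{0\le j<k\le2r-1},$$
where
$$M_l(q)=\int_0^\infty\frac{y^l\,dy}{(e^y-q)^2}=l!\sum_{k\ge2}\frac{k-1}{k^{l+1}}\,q^{k-2}.$$
This holds for integers $a\ge0$ when $q<1$, and for $a\ge2$ when $q=1$. Note that $M_l(1)=l!\,(\zeta(l)-\zeta(l+1))$ for $l\ge2$.

**Theorem 4.** *Let the orders be $2,\dots,d$, and let $0\le q<1$. If $d=2r+1$, then*
$$\sum_nv_nq^n=\frac{c_d\,q^d}{1-q}\,S_r^2(q),\qquad v_\infty=c_d\,S_r^2(1).$$
*If $d=2r$, then*
$$\sum_nv_nq^n=c_d\,q^d\,S_r^0(q),\qquad v_\infty=c_d\,S_{r-1}^4(1).$$

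**Proof.** For odd $d$ this is (5). For even $d$, the function $K$ is also the divided difference of $e^t-q$. With $\pi_i=y_i\prod_{j\ne i}(y_i-y_j)^2$, the residue formula for divided differences gives
$$K(y)=\frac{1-q}{\prod_i y_i^2}+\sum_i\frac{\partial}{\partial y_i}\,\frac{e^{y_i}-q}{\pi_i}.$$
Insert this in (5), written as $1/r!$ times an integral over $(0,\infty)^r$. The first term contributes $(1-q)S_r^0(q)$. In the $i$th term of the sum, the factors that involve $y_i$ are
$$\Big(\frac{\pi_i}{e^{y_i}-q}\Big)^2\frac{\partial}{\partial y_i}\frac{e^{y_i}-q}{\pi_i}=-\frac{\partial}{\partial y_i}\frac{\pi_i}{e^{y_i}-q}.$$
Their integral over $y_i$ is $0$ if $q<1$, and $\prod_{j\ne i}y_j^2$ if $q=1$. Hence $Z(q)=(1-q)S_r^0(q)$ for $q<1$, and $Z(1)=S_{r-1}^4(1)$. ∎

In particular $v_n$ is rational for every finite $n$. For $d=3$ we get $v_n=\frac1{10}\sum_{k=2}^{n-1}(k-1)/k^3$. The values (2) follow from $S_1^2=M_2$, $S_1^4=M_4$ and $S_2^2=M_2M_6-4M_3M_5+3M_4^2$.

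## 5. A RANDOM POINT OF THE RANGE

Choose a point uniformly in $\Omega_\infty$, and let $N$ be the size of the smallest alphabet on which it is attained. Then $\Pr(N\le n)=v_n/v_\infty$.

**Theorem 5.** *For the orders $2,\dots,d$,*
$$\sup_{n>d}\left|\frac{v_n}{v_\infty}-\exp\Big(-\frac{2d}{n-d}\Big)\right|\to0\qquad\text{as }d\to\infty .$$

We use the Holley–Preston theorem [18, 13]. It states that if two probability densities on $\mathbb R^r$ satisfy $\rho_1(x\wedge y)\rho_2(x\vee y)\ge\rho_1(x)\rho_2(y)$ for all $x,y$, then they have a coupling in which the first vector is coordinatewise at most the second.

A density $\rho\propto V(y)^\beta\prod e^{-\tau y_i}$ on $W_r$, with $\beta,\tau>0$, satisfies this inequality with $\rho_1=\rho_2=\rho$. Indeed, each factor $(y_j-y_i)_+^\beta$ is a log-concave function of a difference. So multiplying $\rho$ by an increasing function and normalizing moves all coordinates up in a suitable coupling. A decreasing function moves them down.

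**Proof.** Put $b(y)=y/(e^y-1)$ and $r=\lfloor d/2\rfloor$. By (4) and (5),
$$\mathbb E\,q^{N-d}=\frac{Z(q)}{Z(1)}=\mathbb E\prod_i\Big(\frac{e^{y_i}-1}{e^{y_i}-q}\Big)^2,\tag{6}$$
where $y\in W_r$ has density proportional to $V(y)^4e^{-2\sum y_i+\Theta(y)}$, with
$$\Theta=\log K+\sum_ih(y_i),\qquad h(y)=2\log\frac{y}{1-e^{-y}} .$$
Let $y^0$ have the corresponding density with $\Theta=0$. We first compare $y$ with $y^0$, and then compute exactly for $y^0$.

Since $\max(0,1-y/2)\le b(y)\le1$, we have
$$0\le h'(y)=\frac{2(1-b(y))}{y}\le\frac3{1+y}.$$
By the Hermite–Genocchi formula, $K$ is a positive mixture of functions $e^{\sum t_iy_i}$ with $t_i\ge0$ and $\sum t_i\le1$. Hence
$$\partial_i\Theta\ge0,\qquad\sum_i\partial_i\Theta\le1+\sum_i\frac{3}{1+y_i}.\tag{7}$$
In particular we may couple the vectors so that $y^0\le y$.

Fix $s>0$ and put $\eta(y)=y/(y+s)$ and $u_i=s/(y_i+s)$. Extend the density $\rho$ of $y$ symmetrically to $(0,\infty)^r$. Since $\eta(0)=0$, we have $\sum_i\int\partial_i(\eta(y_i)\rho)\,dy=0$. Also
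$$\frac{\eta(y_i)-\eta(y_j)}{y_i-y_j}=\frac{s}{(y_i+s)(y_j+s)}.\tag{8}$$
Together these give
$$\mathbb E\Big[\Big(\sum_i u_i\Big)^2+2\sum_{i<j}u_iu_j+2s\sum_i u_i\Big]=2rs-s\,\mathbb E\sum_i(1-u_i)\,\partial_i\Theta.\tag{9}$$
For $s=1$ we obtain
$$\mathbb E\sum_i\frac1{1+y_i}\le\sqrt{2r}\le\sqrt d.\tag{10}$$
Identity (9) also holds for $u_i^0=s/(y_i^0+s)$, with $\Theta=0$, and $u_i^0\ge u_i$. Subtracting the two identities and using (7) and (10), we get
$$\mathbb E\Big(\sum_i (u_i^0-u_i)\Big)^2\le s\,(1+3\sqrt d).\tag{11}$$

Now fix $\theta>0$, and put $q=e^{-\theta/d}$ and $s=1-q$. Then $sd\to\theta$. Moreover
$$0\le\frac{e^y-1}{e^y-q}-\frac y{y+s}\le s\Big(\frac1y-\frac1{e^y-1}\Big)=\frac{s\,h'(y)}2.$$
For factors in $[0,1]$, the difference of two products is at most the sum of the differences of the factors. So (6), (10) and (11) give
$$\mathbb E\,e^{-\theta(N-d)/d}=\mathbb E\prod_i\Big(\frac{y_i^0}{y_i^0+s}\Big)^2+O(d^{-1/4}).\tag{12}$$

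To find the last mean we integrate in two different orders, as in Anderson's proof of Selberg's formula [2]. For $\sigma>0$ consider
$$V(x)\exp\Big(\sigma\sum w_i-(\sigma+2)\sum y_i\Big)\quad\text{on }W_{2r}.$$
By Lemma 3(b) with $\tau=-\sigma$, its integral over $w$ is $\sigma^{-2r}K_{-\sigma}(y)V(y)^4\prod y_i^2e^{-2y_i}$. By Lemma 3(c) with $\tau=\sigma+2$, its integral over $y$ is $(\sigma+2)^{-2r}V(w)^4\prod e^{-2w_i}$. Therefore
$$\mathbb E\Big[K_{-\sigma}(y^0)\prod_i(y_i^0)^2\Big]=\Big(\frac\sigma{\sigma+2}\Big)^{2r}.$$
The integral $\int_0^\infty se^{-s\sigma}K_{-\sigma}(y)\,d\sigma$ is the divided difference of $t\mapsto s/(t+s)$, which equals $\prod_i(y_i+s)^{-2}$. Hence the mean on the right of (12) is
$$\int_0^\infty se^{-s\sigma}\Big(\frac\sigma{\sigma+2}\Big)^{2r}d\sigma\ \longrightarrow\ \int_0^\infty\theta e^{-\theta t}e^{-2/t}\,dt .$$
The limit is the Laplace transform of the law with distribution function $e^{-2/t}$. So $(N-d)/d$ converges to this law. Its distribution function is continuous, so the convergence of the distribution functions is uniform. ∎

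The same kind of coupling shows where the random point lies.

**Theorem 6.** *Let the orders be $2,\dots,d$, and let $P$ be the alternating probability vector that represents a uniformly random point of $\Omega_\infty$. Let $Q$ be the spectrum of a uniformly random real symmetric positive semidefinite $d\times d$ matrix of trace one. After padding with zeros and permuting entries, there is a coupling with*
$$\mathbb E\|P-Q\|_1\le80\,d^{-3/2}.$$
*As $d\to\infty$, we have $\max_{2\le k\le d}|H_k(P)-H_k(Q)|\to0$ in probability. For each fixed integer $k\ge2$,*
$$H_k(P)-\log d\to-\frac1{k-1}\log\left(\frac1{k+1}\binom{2k}k\right)\quad\text{in probability.}$$

**Proof.** Let $X$ be $P$ multiplied by an independent Gamma variable of shape $L$. By the derivation of (3), the values $x$ of $X$ have a density proportional to the integrand of $Z(1)$. Given $x$, the multiplicity of $y_i=x_{2i}$ equals $k$ with probability proportional to $ke^{-ky_i}$, so its mean is $1+2/(e^{y_i}-1)$.

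Let $R$ be the total mass of the copies beyond the first of each value. Since $b(y)\le2/(1+y)$, inequality (10) gives
$$\mathbb ER=2\,\mathbb E\sum_ib(y_i)\le4\sqrt d .$$

Let $x^0$ have density proportional to $V(x)e^{-\sum x_i}$ on $W_d$. Its sum $S$ is Gamma of shape $L$, and $x^0/S$ has the law of $Q$. The ratio of the density of $x$ to that of $x^0$ is decreasing, so we may couple them with $x\le x^0$. Both $X$ and $x^0$ have mean total mass $L$. Hence
$$\mathbb E\|X-x^0\|_1=\mathbb E\sum_i(x_i^0-x_i)+\mathbb ER=2\,\mathbb ER\le8\sqrt d .$$
We have $\|P-Q\|_1\le2\|X-x^0\|_1/S$, and $\Pr(S<L/2)\le4/L$ by Chebyshev's inequality. So
$$\mathbb E\|P-Q\|_1\le\frac{32\sqrt d+8}{L}\le80\,d^{-3/2}.$$

Since $\|Q\|_k\ge1/d$, we have $\big|\|P\|_k/\|Q\|_k-1\big|\le d\,\|P-Q\|_1$ for all $k\ge2$. This gives the second claim, because $H_k=-\frac k{k-1}\log\|\cdot\|_k$. Finally, $2x^0$ has the law of the spectrum of a real $d\times d$ Wishart matrix with $d+1$ degrees of freedom. By the convergence of moments in the Marchenko–Pastur theorem [3], $d^{k-1}I_k(Q)$ tends in probability to the $k$th Catalan number. ∎

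## 6. ASYMPTOTIC SIZE OF THE VOLUME

We now compare $S_r^a(1)$ with $S_r^a(0)$ for $a\in\{2,4\}$ and $r\ge1$. For $0<T\le1$ put
$$Y(T)=\int_{W_r}V(y)^4\prod_i\frac{y_i^ae^{-2y_i}}{(1-e^{-y_i/T})^2}\,dy .$$
Then $Y(1)=S_r^a(1)$ and $Y(0+)=S_r^a(0)$. Differentiating and rescaling $y$ gives
$$\log\frac{S_r^a(1)}{S_r^a(0)}=2\int_0^1\mathbb E_T\sum_ib(y_i)\,\frac{dT}T,\tag{13}$$
where $\mathbb E_T$ refers to the density proportional to $V(y)^4\prod y_i^ae^{-2Ty_i}(1-e^{-y_i})^{-2}$.

We estimate this mean by loop equations, as in Johansson [12]. The idea of testing the equation against the conjugate of its own main term is taken from Bourgade, Mody and Pain [5]. General expansions for $\beta$-ensembles with analytic potentials are given in [4]. Here the weight has singularities at a vanishing relative distance from the edge of the spectrum, so we argue directly.

**Lemma 7.** *Let $a\in\{2,4\}$ and $\kappa=\sqrt{rT}$. Uniformly in $r\ge1$ and $0<T\le1$, we have $\mathbb E_T\sum_ib(y_i)=O(\kappa)$ and*
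$$\mathbb E_T\sum_ib(y_i)=\frac{\zeta(3/2)}{2\sqrt\pi}\,\kappa+\frac{3-2a}8+O(1/\kappa).$$

**Proof.** Write $\mathbb E=\mathbb E_T$. Let $s$ be a complex number at distance at least $1/2$ from $(-\infty,0]$. In estimates that involve $s$, the implied constants may grow polynomially in $|s|$. Put
$$G(s)=\sum_i\frac1{y_i+s},\qquad G_b(s)=\sum_i\frac{b(y_i)}{y_i+s},$$
$$B=sG^2-\kappa^2,\qquad R=sG'+(a+2Ts)G-2G_b .$$
Integration by parts with $\eta(y)=y/(y+s)$, together with (8), gives
$$\mathbb E\big[(2B+R)\Psi\big]=-\mathbb E\sum_i\eta(y_i)\,\partial_i\Psi\tag{14}$$
for smooth symmetric functions $\Psi$ that are bounded and have bounded derivatives.

*A first bound.* At $s=1$ we have $-G'\le G^2$ and $2G_b\le aG$, so $2B+R\ge G^2-2\kappa^2$. Taking $\Psi=1$ gives
$$\mathbb E\,G(1)^2\le2\kappa^2.$$
Since $b(y)\le2/(1+y)$, this proves the first claim.

*Fluctuations.* We have $\sum_i|y_i+s|^{-1}=O(G(1))$ and $|y_i+s|\ge1/2$. Hence $R=O(G(1))$ and $\sum_i|\eta(y_i)\,\partial_iB|=O(G(1)^2)$. With $\Psi=\overline B$, identity (14) yields
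$$2\,\mathbb E|B|^2\le O(\kappa)\,(\mathbb E|B|^2)^{1/2}+O(\kappa^2),$$
so $\mathbb E|B|^2=O(\kappa^2)$. For the principal square root, $\sqrt s/(y+s)=1/(y/\sqrt s+\sqrt s)$ has positive real part. Therefore $|\sqrt s\,G+\kappa|\ge\kappa$. Since $B=(\sqrt sG-\kappa)(\sqrt sG+\kappa)$, the function $D(s)=G(s)-\kappa/\sqrt s$ satisfies
$$\mathbb E|D(s)|^2=O(1).\tag{15}$$

*The mean.* For $0<\delta\le2$ let $C_\delta$ be the positively oriented curve at distance $\delta$ from $(-\infty,0]$. We let $\oint$ include the factor $1/(2\pi i)$. The function $b(-s)$ is holomorphic for $|\operatorname{Im}s|<2\pi$ and decays exponentially along and inside these curves. So polynomial growth in $s$ does no harm.

The measure $d\lambda=dy/(\pi\sqrt y)$ on $(0,\infty)$ satisfies
$$\int\frac{d\lambda(y)}{y+s}=\frac1{\sqrt s},\qquad\int b\,d\lambda=\frac{\zeta(3/2)}{2\sqrt\pi}.$$
Put $\chi(s)=\int b(y)(y+s)^{-1}d\lambda(y)$. Cauchy's formula gives
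$$\sum_ib(y_i)=\kappa\int b\,d\lambda+\oint_{C_1}b(-s)D(s)\,ds,\tag{16}$$
and, for $s\in C_1$,
$$G_b(s)=\kappa\chi(s)+\oint_{C_{1/2}}\frac{b(-z)D(z)}{s-z}\,dz .$$
By (15) and Cauchy's estimate, $\mathbb EG_b=\kappa\chi+O(1)$ and $\mathbb ED'=O(1)$ on $C_1$. Now (14) with $\Psi=1$ reads
$$4\kappa\sqrt s\;\mathbb ED+\frac{\kappa\,(a-\frac12+2Ts)}{\sqrt s}-2\kappa\chi=O(1).$$
That is,
$$\mathbb ED(s)=\frac{1-2a}{8s}-\frac T2+\frac{\chi(s)}{2\sqrt s}+O(1/\kappa).$$

Insert this in (16). The first term contributes $(1-2a)/8$, and the second contributes nothing. The third contributes $E/2$, where $E=\oint_{C_1}\psi\chi\,ds$ and $\psi(s)=b(-s)/\sqrt s$. For $s\in C_1$ we move a contour past the pole and get
$$\chi(s)=\oint_{C_{1/2}}\frac{\psi(z)}{s-z}\,dz=\psi(s)+\oint_{C_2}\frac{\psi(z)}{s-z}\,dz .$$
Multiply by $\psi(s)$, integrate over $C_1$, and change the order of integration. This gives
$$E=\oint_{C_1}\frac{b(-s)^2}s\,ds-\oint_{C_2}\psi\chi\,dz=1-E.$$
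So $E=1/2$, and the constant term is $(1-2a)/8+1/4=(3-2a)/8$. ∎

**Theorem 8.** *For the orders $2,\dots,d$, with $v_d$ given by (1),*
$$\log\frac{v_\infty}{v_d}=\zeta(3/2)\sqrt{\frac{2d}\pi}-\frac14\log d+O(1)\qquad\text{as }d\to\infty.$$

**Proof.** In (13), use the first estimate of Lemma 7 for $T\le1/r$ and the second for $T\ge1/r$. This gives
$$\log\frac{S_r^a(1)}{S_r^a(0)}=2\zeta(3/2)\sqrt{\frac r\pi}+\frac{3-2a}4\log r+O(1).$$
If $d=2r+1$, Theorem 4 gives $v_\infty/v_d=S_r^2(1)/S_r^2(0)$, and the result follows.

If $d=2r+2$, then $v_d=c_dS_{r+1}^0(0)$. Subtracting the smallest variable from the others and integrating it out gives $S_{r+1}^0(0)=S_r^4(0)/d$. Hence $v_\infty/v_d=d\,S_r^4(1)/S_r^4(0)$, and the coefficient of $\log d$ is $1-5/4=-1/4$. ∎

For $d=2,3,4,5$ the exact values of $v_\infty/v_d$, divided by $d^{-1/4}e^{\zeta(3/2)\sqrt{2d/\pi}}$, are about $0.125$, $0.126$, $0.127$ and $0.128$.

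## 7. DISCUSSION

The constant orientation that gives the boundary in [10] also removes the absolute value from the Jacobian, and this is what turns the volume into a Pfaffian. The zeta values arise because multiplicities are integers.

The results for integer orders can be read as statements about polynomials. By Newton's identities, $v_n/d!$ is the volume of the set of $(e_2,\dots,e_d)$ for which $1+z+e_2z^2+\dots+e_dz^d$ is the beginning of a polynomial of degree at most $n$ with only negative zeros. Theorem 5 gives the limit law of the least degree of such a completion.

We have not determined the constant in Theorem 8. The asymptotic results are proved only for consecutive integer orders, and all volumes refer to power sum coordinates.
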